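# Noise First, Signal Last: Sharpness-Aware Minimization Can Delay Generalization for Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single training example, Sharpness-Aware Minimization (SAM) amplifies the minor coordinates of a two-layer diagonal network before the major ones (Moon, Si and Yun, 2026). We determine what this transient does to the test error. The data are $N$ samples of a sparse halfspace with irrelevant random bits, in dimension $d=\mathrm{poly}(N)$. The simplest case is $y=x_1$ on the hypercube. Let $r$ be the perturbation radius divided by the norm of the initialization.

With step size $\eta\le1/d$, gradient descent (GD) reaches small test error in $O(\eta^{-1}\log N)$ steps, and so does SAM when $r\lesssim N^{-1/2}$. For $\sqrt{\log N/N}\lesssim r\le c$, which includes a fixed small radius with unit-norm initialization, SAM fits the training set in polynomial time while its test error stays at $1/2+o(1)$. It generalizes only after
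$$\exp\exp\big(\Theta(r\sqrt{N\log N})\big)$$
steps, and we prove both bounds. In the limit, both algorithms maximize the $\ell_1$ margin. The delay arises because the minor features of a high-dimensional sample are its chance correlations.

## 1 Introduction

SAM (Foret et al., 2021) often generalizes better than GD, and implicit bias is a natural place to look for the reason. Moon et al. (2026) examined it for diagonal linear networks with logistic loss. At depth two, they found that $\ell_2$-SAM has the same $\ell_1$ max-margin limit as GD, provided the loss vanishes and the direction converges. On a one-example dataset, however, it approaches that limit by a different route, favoring weak coordinates first. They named this *sequential feature amplification* and suggested that it may help SAM find informative features that GD overlooks.

A single example has no test error, so two questions remain. Does the transient change what is learned from a random sample? Does it last long enough to matter?

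We answer both for sparse classification, the standard problem on which diagonal networks succeed. Let $x$ be uniform on $\{\pm1\}^d$ and let $y=x_1$. Start from an initialization of norm one. GD learns this rule quickly. SAM with any sufficiently small fixed radius shrinks the weights of $x_1$ by a factor $e^{-\Omega(N)}$ and interpolates the sample using the other coordinates. Its test error remains at chance for a doubly exponential number of steps.

### 1.1 Summary of Our Contributions

We analyze discrete, full-batch $\ell_2$-SAM over its whole trajectory, with no convergence assumptions.

- **Small radius.** For $r\lesssim N^{-1/2}$, including GD, small test error is reached in $O(\eta^{-1}\log N)$ steps (Theorem 3.1).
- **Larger radius.** For $\sqrt{\log N/N}\lesssim r\le c$, SAM memorizes. Every iterate up to step $\exp\exp(\Omega(r\sqrt{N\log N}))$ has chance-level test error, so early stopping cannot help (Theorem 4.1).
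- **Matching upper bound.** SAM generalizes after $\exp\exp(O(r\sqrt{N\log N}))$ steps, and its $\ell_1$ margin converges to the maximum.
- **Persistence.** The same delay occurs if SAM is used for only $3\sqrt N/\eta$ steps and GD is used afterwards.

### 1.2 Related Work

**Implicit Bias and Delayed Generalization.** The margin bias of GD on diagonal and homogeneous networks was established by Gunasekar et al. (2018) and Lyu and Li (2020). Moroshko et al. (2020) showed that a large initialization postpones the $\ell_1$ regime until the loss is exponentially small. Lyu et al. (2024) used large initialization and small weight decay to prove *grokking*, the delayed generalization observed by Power et al. (2022). Our initialization has norm at most one, and GD succeeds from it. The delay is caused by the SAM perturbation.

**Sharpness-Aware Minimization.** The closest work is Moon et al. (2026), whose growth-rate formula (their Lemma 4.3) is our starting point. Their finite-time theory concerns one example, and their multi-point evidence is experimental. For regression, Andriushchenko and Flammarion (2022) showed that SAM shrinks the effective initialization of a diagonal network coordinate by coordinate. Our Lemma A.2(i) is an identity of that kind.

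Chen et al. (2023) proved that SAM can prevent noise memorization in a convolutional model, and Springer et al. (2024) showed that it can balance competing features. On the negative side, Wen et al. (2023) gave experiments in which SAM generalizes poorly. Schliserman et al. (2025) proved that SAM can generalize worse than GD on convex losses constructed for that purpose. Our separation holds for logistic loss on a standard distribution in polynomial dimension, and it determines how long the failure lasts.

## 2 Preliminaries

**Notation.** The symbol $\odot$ is the coordinate-wise product, and $\|\cdot\|$ is the Euclidean or operator norm. Asymptotics are as $N\to\infty$.

**Data and Loss.** Fix $k$ and a law of $(x_1,\dots,x_k,y)$ on $[-1,1]^k\times\{\pm1\}$ with two properties:

- $\mu:=\min_{j\le k}|\mathbb E[yx_j]|>0$.
- Some $\beta^\star$ supported on $[k]$, with $\|\beta^\star\|_1=1$, satisfies $y\langle\beta^\star,x\rangle\ge\gamma_\star>0$ almost surely.

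The other $d-k$ coordinates are uniform signs, independent of each other and of the rest. This covers uniform inputs on $\{\pm1\}^d$ labeled by any fixed homogeneous halfspace with $k$ relevant variables and no ties, since then $|\mathbb E[yx_j]|$ is the influence of variable $j$.

Given $N$ independent samples $(x^{(i)},y_i)$ and $\ell(q)=\log(1+e^{-q})$, put
$$\mathcal L=\frac1N\sum_i\ell\big(y_i\langle\beta,x^{(i)}\rangle\big),\qquad \mathrm{err}(\beta)=\mathbb P\big(y\langle\beta,x\rangle\le0\big).$$
The $\ell_1$ margin of $\beta$ is $\min_iy_i\langle\beta,x^{(i)}\rangle/\|\beta\|_1$, and its maximum is $\gamma_{\max}$.

**Model.** The parameters are $\theta=(w^{(1)},w^{(2)})$, and $\beta=w^{(1)}\odot w^{(2)}$. We start from $w^{(1)}=\sqrt2\alpha\mathbf 1$ and $w^{(2)}=0$, which has norm $R_0=\alpha\sqrt{2d}$. Unlike equal-layer initialization, this lets $\beta$ take either sign.

**Optimization Algorithms.** SAM with radii $0\le\rho_s\le\rho$ is
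$$\theta_{s+1}=\theta_s-\eta\nabla\mathcal L\Big(\theta_s+\rho_s\frac{\nabla\mathcal L(\theta_s)}{\|\nabla\mathcal L(\theta_s)\|}\Big),$$
with no perturbation if the gradient vanishes. Ordinary SAM has $\rho_s=\rho$, and GD has $\rho=0$. The **relative radius** is $r=\rho/R_0$.

**Assumption 2.1.** For a sufficiently large absolute constant $C_0$ and any fixed $A$,
$$d\ge N^{C_0},\qquad N^{-A}\le\eta\le1/d,\qquad N^{-A}\le R_0\le1 .$$

Fix a target error $\varepsilon\in(0,1/4)$. In the theorems, $c,C>0$ depend only on $A$, $\varepsilon$ and the law of $(x_1,\dots,x_k,y)$. Both theorems hold on a single event of probability $1-o(1)$, which does not depend on $\alpha$, $\eta$ or the radii.

**Rescaled Time.** SAM commutes with orthogonal changes of variables, so we use
$$w=(u,v),\qquad u=\frac{w^{(1)}+w^{(2)}}{\sqrt2},\quad v=\frac{w^{(1)}-w^{(2)}}{\sqrt2}.$$
Then $w_0=\alpha\mathbf 1\in\mathbb R^{2d}$ and $\beta_j=(u_j^2-v_j^2)/2$. Let $Z$ have rows $y_i(x^{(i)},-x^{(i)})$, columns $z^j$ and column means $\bar z_j$. The vector of margins is $q(w)=\frac12Z(w\odot w)$. Indices $j$ and $d+j$ are called *signal* if $j\le k$ and *noise* otherwise.

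Let $p_s$ be the probability vector proportional to $(|\ell'(q_i(w_s))|)_i$, and set
$$g_s=Z^\top p_s,\qquad n_s=\|g_s\odot w_s\|,\qquad \kappa_s=\rho_s/n_s,\qquad R_s=\|w_s\|,$$
with $\kappa_s=0$ if $n_s=0$. The ascent point is $\hat w_s=w_s\odot(\mathbf 1-\kappa_sg_s)$. Define $\hat q_s,\hat p_s,\hat g_s$ at this point in the same way, and put $h_s=\frac1N\sum_i|\ell'(\hat q_{s,i})|$ and $\delta_s=\eta h_s$. The update is $w_{s+1}=w_s+\delta_s\hat g_s\odot\hat w_s$, that is,
$$w_{s+1,j}=w_{s,j}\big(1+\delta_s\,\hat g_{s,j}(1-\kappa_sg_{s,j})\big).\tag{1}$$
All entries of $g_s$ and $\hat g_s$ lie in $[-1,1]$. The **rescaled time** is $t_s=\sum_{s'<s}\delta_{s'}$, and we write $\tau_s=t_s/\sqrt N$.

## 3 SAM with a Small Radius: Signal First

We begin with the baseline, which includes GD.

**Theorem 3.1.** *Under Assumption 2.1, let $r\le c/\sqrt N$. With probability $1-o(1)$, we have $\mathrm{err}(\beta_s)\le\varepsilon$ for some $s\le C\eta^{-1}\log N$, and for every $s\ge\exp(C\log^{10}N)$. The $\ell_1$ margin of $\beta_s$ converges to $\gamma_{\max}$.*

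The proof is in Appendix B. In this range $\kappa_s$ is small compared with $\gamma_\star$, so the perturbation cannot stop the signal from growing.

## 4 SAM with a Larger Radius: Noise First

### 4.1 Pre-asymptotic and Asymptotic Behavior

**Theorem 4.1.** *Under Assumption 2.1, let $C\sqrt{\log N/N}\le r\le c$, and suppose $\rho_s=\rho$ for all $s\le3\sqrt N/\eta$. Put*
$$T_-=\exp\exp\big(c\,r\sqrt{N\log N}\big),\qquad T_+=\exp\exp\big(C\,r\sqrt{N\log N}\big).$$
*With probability $1-o(1)$, the following hold.*

**(a) Interpolation.** *For every $0<\lambda\le1/N$, at most $4N/(\eta\lambda)$ steps $s\le T_-$ have $\mathcal L(\theta_s)>\lambda$. In particular, all but $8N^2/\eta$ of these iterates have zero training error.*

**(b) Chance-level prediction.** *For every $1\le s\le T_-$,*
$$\big|\mathrm{err}(\beta_s)-\tfrac12\big|\le C\sqrt{N/d}.$$

**(c) Eventual generalization.** *For every $s\ge T_+$, we have $\mathrm{err}(\beta_s)\le\varepsilon$. The $\ell_1$ margin of $\beta_s$ converges to $\gamma_{\max}$.*

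The proof is in Appendix C. With $R_0=1$ and a fixed radius $\rho\le c$, the delay is $\exp\exp\Theta(\sqrt{N\log N})$.

**Remark 4.2 (Switching to GD).** The theorem allows $\rho_s=0$ for $s>3\sqrt N/\eta$. A polynomial number of SAM steps therefore leaves the network at a point from which GD needs doubly exponential time to generalize.

**Remark 4.3 (More Data Can Hurt).** Take $r=N^{-1/4}$. On the full sample, Theorem 4.1 applies. On a subsample of size $\lceil N^{1/3}\rceil$, with every hyperparameter unchanged, Theorem 3.1 applies.

### 4.2 Understanding the Effect of SAM

This subsection is an informal guide to the proof. By (1), a coordinate with correlation $g$ grows at rate about $g(1-\kappa g)$, as in Moon et al. (2026). Signal correlations are of order one, and noise correlations are of order $N^{-1/2}$. The noise coordinates are numerous enough to dominate the gradient norm, so initially $\kappa\approx r\sqrt N$. Training then has three stages.

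1. **Suppression.** For a rescaled time of order $\sqrt N$, the signal decays at rate about $r\sqrt N$. It loses a factor $e^{-\Theta(rN)}$, while a typical noise coordinate changes by a constant factor.
2. **Memorization.** The noise coordinates grow and fit the sample. Their growth makes $\kappa$ negligible.
3. **Recovery.** The signal needs rescaled time $\Theta(rN)$ to return. Meanwhile $\log R$ grows at rate $\Theta(\sqrt{\log N/N})$, reaching $\Theta(r\sqrt{N\log N})$. One unit of rescaled time then costs $\exp(R^{\Theta(1)})$ steps, which gives the second exponential.

With many examples, the weights $p_s$ and $\hat p_s$ vary and need not agree. For a fixed radius, the ascent step can change the margins by unbounded amounts as the norm grows. We first prove a lower bound on $n_s$ that is uniform over the weights (Lemma A.2). We then show that uniform weights are dynamically stable until $\kappa$ has become negligible (Proposition C.1).

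## 5 Conclusion

Sequential feature amplification can decide whether a network learns within any feasible training budget. In sparse classification, SAM and GD maximize the same margin in the limit, yet their times to generalize differ doubly exponentially.

Our analysis concerns full-batch training of depth-two diagonal networks with a small step size and no weight decay. We have not optimized $C_0$, and a factor $\sqrt{\log N}$ separates the radii covered by the two theorems.

## A Core Lemmas

Throughout the appendices, $N$ is large and $r\le1$, so $\rho\le1$. In Appendix A and Section C.1, constants inside estimates are absolute unless stated otherwise. This lets us fix $C_0$ independently of $A$. When the step index is omitted, a superscript $+$ denotes the next step.

We will use
$$h_s\ge\tfrac12\exp\big(-(R_s+1)^2/2\big).\tag{2}$$
Since $R^++1\le(1+\delta)(R+1)$, bounded rescaled time would give bounded $R_s$, and then (2) would bound $\delta_s$ from below. Hence $t_s\to\infty$.

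### A.1 Properties of the Sample

Let $J=\{k+1,\dots,d\}$. The columns $z^j$, $j\in J$, are independent and uniform on $\{\pm1\}^N$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$, and set
$$\zeta=2\sqrt{\log d/N},\qquad\gamma_0=8\zeta/\varepsilon,\qquad\chi_j=\tfrac N{N-1}(1-\bar z_j^2).$$

**Lemma A.1.** *With probability $1-o(1)$, the following hold.*

*(a) Signal indices have $|\bar z_j|\ge\mu/2$. Noise indices have $|\bar z_j|\le\zeta$, and $\sum_{j\text{ noise}}e^{3\sqrt N|\bar z_j|}\le Cd$.*

*(b) For all nonempty $G\subseteq J$ and all $a\in\mathbb R^N$,*
$$\sum_{j\in G}\langle a,z^j\rangle^2\le C\big(N+|G|\log(ed/|G|)\big)\|a\|^2 .$$

*(c) For $m\in\{1,\lceil\log N\rceil\}$ and all nonnegative $a,p\in\mathbb R^N$, at least $de^{-6m}$ indices $j\in J$ satisfy both*
$$\langle a,z^j\rangle\ge\tfrac13\sqrt{m/N}\,\|a\|_1\quad\text{and}\quad\langle p,z^j\rangle\ge\tfrac12\|p\|.$$

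*(d) For every function $\phi$, the sums*
$$\sum_{j\text{ noise}}\phi(\bar z_j)\,\Pi z^j\quad\text{and}\quad\sum_{j\text{ noise}}\phi(\bar z_j)\big(\Pi z^j(\Pi z^j)^\top-\chi_j\Pi\big)$$
*have norm at most $N^3\sqrt d\,\max_{j\text{ noise}}|\phi(\bar z_j)|$.*

*(e) Every $\beta$ with $\|\beta\|_1\le1$ satisfies $\mathrm{err}(\beta)\le\frac1N\#\{i:y_i\langle\beta,x^{(i)}\rangle<\gamma_0\}+\varepsilon/2$.*

*Proof.* (a) The first two claims follow from Hoeffding's inequality. The third follows from Chebyshev's inequality, since $\mathbb Ee^{6\sqrt N|\bar z_j|}\le2e^{18}$.

(b) An $N\times l$ random sign matrix has norm at most $C(\sqrt N+\sqrt l+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $x^2=2l\log(ed/l)$ and use a union bound over $l$ and the at most $(ed/l)^l$ sets of size $l$.

(c) A Rademacher sum $S$ of variance one has $\mathbb ES^4\le3$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge1/2)\ge3/32$.

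Split $[N]$ into $m$ blocks $I$ of size at most $2N/m$. With probability at least $(3/32)^m$, every block contributes at least $\frac12\|a_I\|\ge\frac13\sqrt{m/N}\|a_I\|_1$ to $\langle a,z^j\rangle$. The two events in (c) are increasing in $z^j$, so they are positively correlated (Harris, 1960). Their intersection has probability at least $(3/32)^{m+1}\ge e^{-5m}$.

Intersections of two halfspaces in $\mathbb R^N$ have VC dimension $O(N)$. By the VC inequality, with probability $1-o(1)$ all their empirical frequencies are within $C\sqrt{N\log d/d}\le N^{-6}$ of their probabilities. This proves (c).

(d) By exchangeability, conditionally on $\bar z_j$ the vector $\Pi z^j$ has mean zero, and its second moment is a multiple of $\Pi$. Taking traces shows that the multiple is $\chi_j$.

For each of the $N+1$ possible values of $\bar z_j$, take $\phi$ to be its indicator and sum over $j\in J$. Each entry is a sum of independent bounded centered variables, so with probability $1-o(1)$ all entries are $O(\sqrt{d\log N})$. The same holds for the columns $-z^j$. Summing over the values proves (d).

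(e) The Rademacher margin bound for the $\ell_1$ ball (Mohri et al., 2018) states that, with probability $1-1/N$, the error exceeds the stated fraction by at most
$$\frac2{\gamma_0}\sqrt{\frac{2\log(2d)}N}+\sqrt{\frac{\log N}{2N}}\le\frac\varepsilon2.\qquad\square$$

The rest of the argument is deterministic on this event.

### A.2 A Lower Bound on the Gradient Norm

With all sums over steps before $s$, define
$$\Lambda_s=\sum\delta\hat p,\qquad K_s=\sum\delta\kappa,\qquad D_{s,j}=\sum\delta\kappa\,\hat g_jg_j,\qquad\Delta_s=\sum\delta\kappa\|\hat p\|\|p\|.$$
Note that $\Lambda_s\ge0$, $\|\Lambda_s\|_1=t_s$, and $D_{s,j}=D_{s,d+j}$. Call step $s$ **regular** if $t_s\le N$ and $\Delta_s\le1$. The regular steps form an initial segment.

**Lemma A.2.** *There are absolute constants $c_1,C_1>0$ such that, if $r\le c_1/2$, the following hold at every regular step.*

*(i) All weights are positive, and*
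$$\log(w_{s,j}/\alpha)=\langle\Lambda_s,z^j\rangle-D_{s,j}-E_{s,j},\qquad0\le E_{s,j}\le N\eta t_s\le t_s/N.$$

*(ii) We have $n_s\ge R_0\|p_s\|\Phi(\tau_s)$, where*
$$\Phi(\tau)=\max\big\{c_1e^{\tau/3},\ N^{-C_1}e^{c_1\tau\sqrt{\log N}}\big\}.$$
*Consequently $\kappa_s\|p_s\|\le r/\Phi(\tau_s)$ and $\kappa_s\le r\sqrt N/\Phi(\tau_s)$.*

*(iii) At least $c_1d$ indices $j\in J$ have $u_{s,j}\ge c_1\alpha$ and $\beta_{s,j}\ge c_1\alpha^2\tau_s$.*

*Proof.* We use induction on $s$. At earlier steps, (ii) gives $1+\kappa\le\sqrt N$. Applying $x-x^2\le\log(1+x)\le x$, valid for $|x|\le1/2$, to (1) proves (i).

Let $G$ be the set given by Lemma A.1(c) for $a=\Lambda_s$ and $p=p_s$. Then $|G|\ge de^{-6m}\ge N$. Cauchy–Schwarz and Lemma A.1(b) give
$$\frac1{|G|}\sum_{j\in G}|D_{s,j}|\le Cm\Delta_s\le Cm.$$
So at least half of $G$ has $|D_{s,j}|\le2Cm$. On that half,
$$u_{s,j}\ge\alpha\exp\big(\sqrt m\,\tau_s/3-2Cm-1\big),\qquad g_{s,j}\ge\|p_s\|/2.$$
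Summing squares gives $n_s\ge R_0\|p_s\|\exp(\sqrt m\,\tau_s/3-C'm)$. The two choices of $m$ prove (ii).

For $m=1$, the same indices satisfy $u_jv_j\ge c\alpha^2$ and $\log(u_j/v_j)\ge2\tau_s/3-t_s/N\ge\tau_s/2$. Now (iii) follows from $\beta_j=u_jv_j\sinh\log(u_j/v_j)$. $\square$

Summing (ii) shows that, at regular steps,
$$K_s\le\min\{CrN,\ r\sqrt N\,t_s/c_1\}.\tag{3}$$
Let $\pi^\star$ put mass $|\beta_j^\star|$ on $j$ or $d+j$ according to the sign of $\beta^\star_j$. Then $Z\pi^\star\ge\gamma_\star\mathbf 1$. Averaging (i) against $\pi^\star$ gives, at regular steps,
$$\log R_s\ge\log\alpha+\gamma_\star t_s-K_s-1.\tag{4}$$

### A.3 From Rescaled Time to Steps

**Lemma A.3.** *If $0<t_T\le N$, then $R_T^2\le C\big(1+t_T^2+t_T\log(\eta T/t_T)\big)$.*

*Proof.* We have $\hat q_i\le\log(1/|\ell'(\hat q_i)|)=\log(1/(Nh\hat p_i))$, and the entropy of $\hat p$ is at most $\log N$. Therefore
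$$\langle\hat p,\hat q\rangle\le\log(1/h)\le\log(2N)+\max\{0,\min_i\hat q_i\}.\tag{5}$$
Also $\langle\hat g\odot\hat w,w\rangle\le2\langle\hat p,\hat q\rangle+\rho\|\hat w\|$. With $Q=\max\{1,R_0,\dots,R_T\}$, every $s<T$ thus satisfies
$$R_{s+1}^2\le R_s^2+4\delta_s\big(\log(1/h_s)+Q+\eta Q^2\big).$$
Jensen's inequality gives $\sum_{s<T}\delta_s\log(1/h_s)\le t_T\log(\eta T/t_T)$. Hence
$$Q^2\le1+4t_T\log(\eta T/t_T)+4t_TQ+4N\eta Q^2,$$
and the claim follows because $4N\eta\le1/2$. $\square$

### A.4 A Large Margin Persists

For a probability vector $\pi\in\mathbb R^{2d}$, put $\gamma(\pi)=\min_i(Z\pi)_i$. Its maximum is $\gamma_{\max}$. Let $\pi_s=w_s\odot w_s/R_s^2$ and $\Gamma_s=\gamma(\pi_s)$. Since $\|\beta_s\|_1\le R_s^2/2$, a positive $\Gamma_s$ is a lower bound on the $\ell_1$ margin of $\beta_s$. By Lemma A.1(e), $\Gamma_s\ge\gamma_0$ implies $\mathrm{err}(\beta_s)\le\varepsilon$.

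**Lemma A.4.** *Let $N^{-1/2}\le\bar\gamma\le1$ and $\bar R=\bar\gamma^{-4}\log N$. Let $s_0\le\infty$ be the first step with $R_s\ge\bar R$ and $\Gamma_s\ge4\bar\gamma$.*

*(i) For $s\le s_0$, we have $R_s\le2\bar Re^{5\bar\gamma t_s}$.*

*(ii) If $s_0<\infty$ and $w_{s_0}>0$, then $\Gamma_s\ge2\bar\gamma$ for all $s\ge s_0$, and $\Gamma_s\to\gamma_{\max}$.*

The proof uses the entropy potential of multiplicative weights (Freund and Schapire, 1999), with an earlier iterate as comparator, as in Shamir and Zhang (2013).

*Proof.* Suppose $R\ge\bar R$. Since $\|w^+-w-\delta\hat g\odot w\|\le\delta$, we have $|\Gamma^+-\Gamma|\le C\delta$ and
$$\log(R^+/R)=\delta\big(\langle\hat g,\pi\rangle+O(\delta+1/R)\big).$$
Here $\langle\hat g,\pi\rangle=2\langle\hat p,q\rangle/R^2\ge\Gamma$, and $|\hat q_i-q_i|\le2R$. Using (5) for the upper bound,
$$\Gamma-C(\delta+1/R)\le\delta^{-1}\log(R^+/R)\le\max\{\Gamma,0\}+C(\delta+1/R).\tag{6}$$
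The error terms are at most $\bar\gamma$. If instead $R<\bar R$, then $R^+\le2\bar R$. This proves (i).

For (ii), measure rescaled time from $s_0$. Let $s'\le\infty$ be the first later step with $\Gamma_{s'}<2\bar\gamma$. For $s_0\le s<s'$, (6) gives $R_s\ge\bar Re^{\bar\gamma t_s}$.

At these steps $n\ge\langle g\odot w,w\rangle/R\ge\Gamma R$, so $\kappa\le1/(\bar\gamma R)$. Also $\hat q_i\ge\bar\gamma R^2-2R\ge R$, so $\delta\le1/R$. By (1), the weights stay positive and
$$\log(w_j^+/w_j)=\delta\big(\hat g_j+O(1/(\bar\gamma R))\big).$$
Combining this with (6) shows that every probability vector $\pi$ satisfies
$$\mathrm{KL}(\pi\|\pi_{s+1})-\mathrm{KL}(\pi\|\pi_s)\le2\delta_s\Big(\Gamma_s-\gamma(\pi)+\frac{C\bar\gamma^3e^{-\bar\gamma t_s}}{\log N}\Big).\tag{7}$$

Suppose $s'<\infty$. Let $l$ maximize $\Gamma_s-\bar\gamma e^{-\bar\gamma t_s}$ over $s_0\le s\le s'$. Then $\Gamma_l\ge3\bar\gamma$, so $W:=t_{s'}-t_l\ge c\bar\gamma$. For $l\le s<s'$, maximality gives
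$$\Gamma_s-\Gamma_l\le-\bar\gamma e^{-\bar\gamma t_l}\big(1-e^{-\bar\gamma(t_s-t_l)}\big)\le0.$$
When $t_s-t_l\ge W/2$, this is at most $-c\bar\gamma^3e^{-\bar\gamma t_l}$. Such steps have total rescaled length at least $W/2-\eta\ge W/4$. Summing (7) with $\pi=\pi_l$ yields
$$0\le\mathrm{KL}(\pi_l\|\pi_{s'})\le2W\bar\gamma^3e^{-\bar\gamma t_l}\big(-c/4+C/\log N\big)<0.$$
Hence $s'=\infty$.

Finally, sum (7) with a maximizer of $\gamma(\pi)$ to get $\sum_s\delta_s(\gamma_{\max}-\Gamma_s)<\infty$. Since $|\Gamma^+-\Gamma|\le C\delta$ and $t_s\to\infty$, any gap of size $x$ begins a stretch that contributes at least $cx^2$ to this sum. So the gap tends to zero. $\square$

## B SAM with a Small Radius: Proof of Theorem 3.1

By Lemma A.2(ii) and $\|\hat p\|\le1$, every regular step satisfies $\Delta_{s+1}\le Cr\sqrt N\le1$. Thus all steps with $t_s\le N$ are regular. For small enough $c$, (3) gives $K_s\le\gamma_\star t_s/2$. By (4), there is $\bar t=O(\log N)$ such that
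$$R_s\ge N\quad\text{whenever }\bar t\le t_s\le N.\tag{8}$$

**First time of small error.** Let $T\le\infty$ be the first step with $h_T\le\varepsilon/20$. For $1\le s\le T$ we have $\eta s/t_s\le20/\varepsilon$. Lemma A.3 then gives $R_s=O(\log N)$ as long as $t_s\le\bar t+1$. By (8), rescaled time cannot reach $\bar t$ by step $T$. Hence $T\le20\bar t/(\varepsilon\eta)$ and $R_T=O(\log N)$.

At step $T$, we have $|\hat q_i-q_i|\le\rho R_T+\rho^2=o(1)$. Each example with $q_i<1$ therefore has $|\ell'(\hat q_i)|\ge1/4$, so these examples form a fraction at most $\varepsilon/5$. Also $\|\gamma_0\beta_T\|_1\le\gamma_0R_T^2/2\le1$. Lemma A.1(e), applied to $\gamma_0\beta_T$, gives $\mathrm{err}(\beta_T)\le\varepsilon$.

**All late times.** Apply Lemma A.4 with $\bar\gamma=1/\log N\ge\gamma_0$. By part (i), $R_s=O(\log^5N)$ while $s\le s_0$ and $t_s\le\bar t+1$. So (8) forces $s_0<\infty$ and $t_{s_0}<\bar t$. By (2), $s_0\le\exp(C\log^{10}N)$. Step $s_0$ is regular, so part (ii) finishes the proof. $\square$

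## C SAM with a Larger Radius: Proof of Theorem 4.1

Set $\tau_*=c_1^{-1}(C_1+2)\sqrt{\log N}$, so that
$$\Phi(\tau)\ge N^2e^{\tau-\tau_*}\quad\text{for }\tau\ge\tau_*.\tag{9}$$
Let $s_1$ be the first step with $\tau_s>\tau_*$. Write $b_s=p_s-\mathbf 1/N$ and $\hat b_s=\hat p_s-\mathbf 1/N$.

### C.1 Suppression of the Signal

**Proposition C.1.** *There is $c_2\in(0,1]$, depending only on $\mu$, such that under the hypotheses of Theorem 4.1:*

*(I) $\Delta_s\le1/2$ for $s\le s_1$.*

*(II) $D_{s,j}\ge c_2r\sqrt N\min\{t_s,\sqrt N\}$ for signal $j$ and $s\le s_1$.*

*(III) $\|b_s\|,\|\hat b_s\|\le d^{-1/4}$ for $s<s_1$.*

*Proof.* We take the lower bound on $r$ large enough that $c_2r\sqrt N\ge\tau_*$. Then (II) gives $D_{s,j}\ge t_s$ for $s<s_1$, so by Lemma A.2(i) the signal weights are at most $\alpha$.

Let $H=\exp\sqrt{\log N\log d}$, so that $N\le H\le d^{1/\sqrt{C_0}}$. Write $O^*$ for any quantity of norm at most $H^Cd^{-1/2}$, with $C$ absolute. Choosing $C_0$ large makes every factor $H^C$ below at most $d^{1/16}$.

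We use induction, and assume (I)–(III) at all steps before $s$.

**Step 1: Regularity and an expansion of the weights.** At earlier steps $\|\hat p\|\le2/\sqrt N$. Lemma A.2(ii) gives
$$\Delta_s\le\frac{2r}{c_1\sqrt N}\sum\delta e^{-\tau/3}\le Cr\le\tfrac12.$$
This is (I), so $s$ is regular. Define
$$X_s=\sum\delta\hat b,\qquad Y_s=\sum\delta\kappa(b+\hat b),\qquad\omega_{s,j}=\alpha^2\exp\big(2t_s\bar z_j-2K_s\bar z_j^2\big).$$
The vectors $X,Y$ lie in $\mathbf 1^\perp$ and have norm at most $CNd^{-1/4}$. Substitute $g_j=\bar z_j+\langle b,z^j\rangle$, and the same expression for $\hat g_j$, in Lemma A.2(i). Since $\eta\le1/d$, every noise index satisfies, at every step up to $s$,
$$w_j^2=\omega_j\big(1+2\langle X-\bar z_jY,z^j\rangle+O^*\big)=(1+o(1))\,\omega_j,\qquad\omega_j\le\alpha^2e^{2t\zeta}\le\alpha^2H^C.\tag{10}$$

**Step 2: The signal decays.** Consider an earlier step with $\tau\le1$. For noise indices, (10) and (III) give
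$$w_j^2\le2\alpha^2e^{2\sqrt N|\bar z_j|},\qquad g_j^2\le CN^{-1}e^{\sqrt N|\bar z_j|}.$$
The signal weights are at most $\alpha$. Lemma A.1(a) therefore gives $R\le C$ and $n\le CR_0/\sqrt N$.

The mean of $\hat q$ is at most $\zeta(R+1)^2+kN\alpha^2=o(1)$. By (III), the numbers $|\ell'(\hat q_i)|$ agree up to a factor $1+o(1)$, so $h\ge1/3$. All such steps thus have index at most $3\sqrt N/\eta$ and use the full radius $\rho$. It follows that $\kappa\ge cr\sqrt N$ at these steps.

For signal $j$, (III) and Lemma A.1(a) give $\hat g_jg_j\ge\mu^2/8$ at every earlier step. Summing proves (II).

**Step 3: Linearizing the example weights.** It remains to prove (III) when $s<s_1$. Steps 3 and 4 apply at every step up to and including $s$. Define
$$M=\sum_{j\text{ noise}}\chi_j\omega_j,\qquad\mathrm{Av}[\phi(\bar z)]=\frac1M\sum_{j\text{ noise}}\chi_j\omega_j\phi(\bar z_j),\qquad\nu=\mathrm{Av}[\bar z],\qquad U=X-\nu Y.$$
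Here $\chi_j=1+o(1)$. By (10) and Lemma A.2(iii), $cR_0^2\le M\le H^CR_0^2$.

Because $\alpha^2\le1/d$, the signal coordinates contribute $O^*$ to $q$ and $\hat q$. Equation (10) and Lemma A.1(d) give
$$\Pi q=MU+O^*.$$
In particular $\|\Pi q\|^2=O^*$. The function $\log|\ell'|$ has derivative equal to minus the sigmoid, and has bounded second derivative. Taylor expansion around the mean margin gives
$$b=-aU+O^*,\qquad a=\sigma M/N,\tag{11}$$
where $\sigma\in(0,1)$ is the sigmoid of the mean of $q$. Thus $\|b\|\le H^Cd^{-1/4}$.

Expanding $\hat w_j^2=w_j^2(1-\kappa\bar z_j-\kappa\langle b,z^j\rangle)^2$ in the same way gives
$$\Pi\hat q=M\,\mathrm{Av}\big[(1-\kappa\bar z)^2(X-\bar zY)-\kappa(1-\kappa\bar z)b\big]+O^*.$$
Let $\hat\sigma$ be the sigmoid of the mean of $\hat q$. A second Taylor expansion, together with (11), yields
$$\hat b=-\hat aU+fY+O^*,\tag{12}$$
with the scalar coefficients
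$$\hat a=\frac{\hat\sigma M}N\Big(\mathrm{Av}[(1-\kappa\bar z)^2]+\kappa a(1-\kappa\nu)\Big),\qquad f=\frac{\hat\sigma M}N\mathrm{Av}\Big[\big((1-\kappa\bar z)^2-1\big)(\bar z-\nu)\Big].$$

**Step 4: Bounding the coefficients.** By the triangle inequality and $n\ge c_1R_0/\sqrt N$,
$$\Big(\sum_{j\text{ noise}}\bar z_j^2w_j^2\Big)^{1/2}\le n+\sqrt N\|b\|R=(1+o(1))n.$$
So $M\,\mathrm{Av}[\bar z^2]\le2n^2$, and
$$\varrho:=\kappa\sqrt{\mathrm{Av}[\bar z^2]}\le\rho\sqrt{2/M}\le Cr\le1/100.$$

Indices with $|\bar z_j|\le1/(3\sqrt N)$ contribute at most $2R_0^2e^{2\tau/3}\le CNn^2$ to $M$, by Lemma A.2(ii). The others contribute at most $9NM\,\mathrm{Av}[\bar z^2]\le18Nn^2$. Hence $M\le CNn^2$. For an absolute constant $C_2$, we obtain
$$\kappa\le\bar\kappa:=\min\big\{r\sqrt Ne^{-\tau/3}/c_1,\ C_2\sqrt{N/M}\big\},\qquad H^{-C}\le\bar\kappa\le\sqrt N.$$

Noise indices with $\bar z_j<0$ have $w_j\le2\alpha$ by (10), so the restriction of $\hat w$ to them has norm at most $3$. The mean of $\hat q$ is therefore at least $-o(1)$, and $\hat\sigma\ge1/3$. Since $|\kappa\nu|\le\varrho$, we conclude that
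$$\hat a\ge\frac M{4N}\ge\frac a4,\qquad|f|\le\frac{5\zeta\varrho M}N\le\frac{8\zeta\sqrt M}N,\qquad\bar\kappa|f|\le C\zeta.\tag{13}$$

**Step 5: A Lyapunov function.** One step multiplies $\omega_j$ by $\exp(2\delta\bar z_j(1-\kappa\bar z_j))$. The exponent is uniformly $o(1)$, and $\mathrm{Av}|\bar z(1-\kappa\bar z)|\le2\zeta$. Therefore
$$M^+/M=1+O(\delta\zeta),\qquad\nu^+-\nu=O(\delta\zeta^2),\qquad\bar\kappa^+\le(1+C\delta\zeta)\bar\kappa.$$
The exact recursions are
$$Y^+=Y+\delta\kappa(b+\hat b),\qquad U^+=U+\delta\big(\hat b-\kappa\nu(b+\hat b)\big)-(\nu^+-\nu)Y^+.$$
Insert (11) and (12). The coefficient of $-\delta U$ in the second recursion is $\hat a-\kappa\nu(a+\hat a)$, which lies in $[\hat a/2,2\hat a]$. Also $2\delta\hat a\le H^C/d\le1$. Thus
$$\begin{aligned}\|U^+\|&\le(1-\delta\hat a/2)\|U\|+C\delta(|f|+\zeta^2)\|Y\|+\delta O^*,\\ \|Y^+\|&\le\|Y\|+5\delta\kappa\hat a\|U\|+\delta\kappa|f|\|Y\|+\delta O^*.\end{aligned}$$

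The coefficient $\hat a$ can be large, but its terms cancel in $V=\|Y\|+10\bar\kappa\|U\|$. Using (13),
$$V^+\le\big(1+C\delta(\zeta+\bar\kappa\zeta^2)\big)V+\delta O^*.$$
We have $\sum\delta\zeta\le C\log H$ and $\sum\delta\bar\kappa\zeta^2\le Cr\log d$. Since $V_0=0$, it follows that $V_s\le H^Cd^{Cr-1/2}$. By (11), (12) and $\bar\kappa\ge H^{-C}$,
$$\|b_s\|,\|\hat b_s\|\le H^Cd^{Cr-1/2}\le d^{-1/4}$$
for small enough $r$. This proves (III). $\square$

### C.2 The Suppression Persists

By (9) and Lemma A.2(ii), regular steps $s\ge s_1$ have $\kappa_s\le N^{-3/2}e^{-(\tau_s-\tau_*)}$. The sum of $\delta_s\kappa_s$ over these steps is at most $2/N$. They therefore change $\Delta$ and each $D_j$ by at most $2/N$. By Proposition C.1 and induction, **every step with $t_s\le N$ is regular**.

Let $T$ be the last step with $t_T\le c_2rN$. By (II), signal indices satisfy $D_{s,j}\ge t_s-1$ for all $s\le T$. Lemma A.2(i) then gives $u_j,v_j\le e\alpha$ and $|\log(u_j/v_j)|\le3t_s$. Hence
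$$|\beta_{s,j}|\le\max\{u_j,v_j\}^2\,|\log(u_j/v_j)|\le C\alpha^2t_s\qquad(j\le k,\ s\le T).\tag{14}$$

Next, $\tau_T\ge c_2r\sqrt N/2$, so Lemma A.2(ii) gives
$$R_T\ge n_T\ge N^{-A-C_1-1}\exp\big(c\,r\sqrt{N\log N}\big).$$
Lemma A.3 gives $R_T^2\le CN^2\log T$. The lower bound on $r$ absorbs the polynomial factors, leaving
$$\log\log T\ge c\,r\sqrt{N\log N}.$$
So $T\ge T_-$, and it suffices to prove (a) and (b) for $s\le T$.

### C.3 Proof of Part (a)

Expanding the quadratic margins gives $\langle p,\hat q-q\rangle\le-\rho_sn+\rho_s^2/2\le1/2$. By convexity of $\ell$ and the inequality $|\ell'|\le\ell$,
$$\mathcal L(\hat w)\ge\mathcal L(w)-\frac1{2N}\sum_i|\ell'(q_i)|\ge\tfrac12\mathcal L(w).$$
If $h\le1/(2N)$, then every $\hat q_i\ge0$. On that range $\ell\le2|\ell'|$, so $\mathcal L(w)\le4h$.

For $\lambda\le1/N$, it follows that $\mathcal L(w_s)>\lambda$ implies $h_s>\lambda/4$. The count in (a) now follows from $\sum_{s\le T}h_s=t_{T+1}/\eta\le N/\eta$. A misclassified example forces $\mathcal L\ge(\log2)/N$, so taking $\lambda=1/(2N)$ gives the claim about training error. $\square$

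### C.4 Proof of Part (b)

Fix $1\le s\le T$. For a fresh example, write $y\langle\beta_s,x\rangle=S_{\rm sig}+S$, where $S=\sum_{j\in J}\beta_{s,j}yx_j$ is a Rademacher sum. By (14), $|S_{\rm sig}|\le B:=Ck\alpha^2\tau_s\sqrt N$. The symmetry of $S$ gives
$$\big|\mathrm{err}(\beta_s)-\tfrac12\big|\le\mathbb P(|S|\le B).$$

If $l$ coefficients of a Rademacher sum have magnitude at least $a$, then every open interval of length $2a$ has probability at most $l^{-1/2}$ (Erdős, 1945). Lemma A.2(iii) supplies $l\ge c_1d$ and $a=c_1\alpha^2\tau_s$. The interval $[-B,B]$ is covered by $O(\sqrt N)$ such intervals, which proves (b). $\square$

### C.5 Proof of Part (c)

Apply Lemma A.4 with $\bar\gamma=\gamma_0$, for which $\bar R\le N^2$. At every step $s\le s_0$ with $t_s\le N$, equations (3) and (4) and Lemma A.4(i) give
$$\log\alpha+\gamma_\star t_s-CrN-1\le\log(2N^2)+5\gamma_0t_s.$$
Since $\gamma_0=o(1)$ and $\log(1/\alpha)=O(\log N)$, this implies $t_s\le C'rN$. For small enough $c$, this is at most $N-1$, so the next step also has $t\le N$. Because $t_s\to\infty$, step $s_0$ is finite and regular, with $t_{s_0}\le C'rN$.

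Lemma A.4(i) now gives $R_s\le\exp(Cr\sqrt{N\log N})$ for $s\le s_0$. By (2),
$$s_0\le\frac{2N}\eta\exp\Big(\max_{s\le s_0}\frac{(R_s+1)^2}2\Big)\le T_+.$$
By Lemma A.4(ii), $\Gamma_s\ge2\gamma_0$ for all $s\ge s_0$, and $\Gamma_s\to\gamma_{\max}$. So every iterate from step $T_+$ on has test error at most $\varepsilon$, and the $\ell_1$ margin converges to its maximum. $\square$
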